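# Generalised additive classification with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the minimax excess risk for classification in generalised additive models when the features are dependent, their distribution is unknown, and the training data have arbitrary observation patterns that are missing completely at random. The answer depends sharply on the link function. If every set of $k$ of the $d$ features is observed equally often, then uniformly consistent classification is possible exactly when $k\ge2$ for the identity link, $k\ge\lceil d/2\rceil+1$ for the logit link, and $k=d$ for the probit and complementary log-log links. For the logit link, the rate has a nonparametric and a parametric term. They are governed by different combinatorial sample sizes, and either can dominate. A classifier based on a two-grid iteration attains the rate without logarithmic factors.

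## 1 Introduction

Training data assembled from several sources may contain few records, or none, in which every feature was measured. The resulting classifier will nevertheless be applied to complete feature vectors. It is therefore important to know which features must be recorded together, and how often.

Sell, Berrett and Cannings (2024) answered this question in one nonparametric framework. They decompose the regression function $\eta(x):=\mathbb P(Y=1\mid X=x)$ into terms $f_\omega$, indexed by subsets $\omega\subseteq[d]$, that are determined by
$$\mathbb P(Y=1\mid X_S)=\frac12+\sum_{\omega\subseteq S}f_\omega(X_\omega)\qquad\text{for all }S\subseteq[d].$$
Their minimax rate depends on the numbers of available cases for the non-zero terms. In particular, if there are only main effects, then one feature per record suffices.

This last assumption restricts the feature distribution as well as $\eta$. If $f_\omega\equiv0$ whenever $|\omega|\ge2$, then comparing $S=[d]$ with $S=[d]\setminus\{j\}$ gives
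$$\mathbb E\{f_{\{j\}}(X_j)\mid X_{[d]\setminus\{j\}}\}=0.$$
For non-degenerate Gaussian features, this forces $f_{\{j\}}=0$ as soon as $X_j$ is correlated with another feature, because Gaussian convolution is injective. We therefore ask what happens when the features are dependent and additivity has its usual meaning (Hastie and Tibshirani, 1986), namely
$$\eta(x)=\psi\bigl(g_1^\star(x_1)+\dots+g_d^\star(x_d)\bigr).\tag{1}$$
Which patterns are then needed, and what replaces the available case counts in the rate?

Theorem 1 answers both questions for the four standard links and every configuration of patterns. The logit link has the richest behaviour. In that case, for each $B\subseteq[d]$,
$$\mathbb E\Bigl\{Ye^{-\sum_{j\notin B}g_j^\star(X_j)}-(1-Y)e^{\sum_{j\in B}g_j^\star(X_j)}\Bigm|X\Bigr\}=0.\tag{2}$$
The two terms involve disjoint sets of features, so they can be estimated from different records. These equations can determine $\eta$ in two ways, through monotonicity or through a maximum principle. We prove that if neither applies, then no method is uniformly consistent. For the probit link, by contrast, no amount of incomplete data improves the order of the worst-case risk. The classifier attaining the rates is given in Section 3, and the proofs are in Section 4.

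The closest work on logistic models is that of Ray Choudhury, Verchand, Samworth and Pananjady (2026). They study parametric logistic regression with an unknown covariate distribution and independently missing coordinates, so that complete cases occur with positive probability. They use a monotone estimating equation, and their lower bounds use models that are indistinguishable when too few covariates are seen. Both ideas have counterparts here, but our components are nonparametric and our patterns are arbitrary. In linear regression the role of pairwise sample sizes is known (Loh and Wainwright, 2012; Risebrow and Berrett, 2026), and our identity-link result is a nonparametric analogue. For additive models with complete data, see Stone (1986), Mammen, Linton and Nielsen (1999) and Ferrere, Gamboa and Loubes (2026). Ferrere, Bousquet, Gamboa and Loubes (2026) discuss how decompositions into conditional expectations differ from the generalised functional anova under dependence.

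We also borrow two tools. Identities of the form (2) underlie doubly robust estimation in partially linear logistic models (Tchetgen Tchetgen, Robins and Rotnitzky, 2010; Tan, 2019). Our algorithm adapts the two-grid method for integral equations (Brakhage, 1960; Atkinson, 1973).

We use the following notation. For $a\in\mathbb R^d$ and $S\subseteq[d]:=\{1,\dots,d\}$, let $a_S:=(a_j)_{j\in S}$ and $a(S):=\sum_{j\in S}a_j$. A function on a product space is *additive* if it is a sum of functions of single coordinates. The *$S$-marginal* of a function on a finite product space is its sum over the coordinates outside $S$. A family of sets is *hereditary* if it is closed under taking subsets.

## 2 Statistical setting and minimax results

Fix $d\ge2$ and patterns $o_1,\dots,o_n\subseteq[d]$. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with distribution $P$ on $[0,1]^d\times\{0,1\}$, and suppose that we observe $((X_i)_{o_i},Y_i)$ for $i\in[n]$. This is the experiment of Sell et al. (2024) when the data are missing completely at random and we condition on the patterns. Define
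$$n_S:=|\{i:S\subseteq o_i\}|,\qquad \mathcal N_m:=\{S\subseteq[d]:n_S\ge m\}\quad(m\in\mathbb N).$$
Each family $\mathcal N_m$ is hereditary. Writing $\mu$ for the distribution of $X$, the excess risk of a classifier $\hat C$ is
$$\mathcal E_P(\hat C):=\int|2\eta(x)-1|\,\mathbb 1\bigl\{\hat C(x)\neq\mathbb 1_{\{\eta(x)\ge1/2\}}\bigr\}\,d\mu(x).$$

We consider the identity, logit, probit and complementary log-log links. Their inverses, normalised so that $\psi(0)=1/2$, are respectively
$$\psi(s)=\tfrac12+s,\qquad \frac{e^s}{1+e^s},\qquad \Phi(s),\qquad 1-2^{-e^s}.$$

**Definition 1.** For $\boldsymbol\beta\in(0,1]^d$, $\alpha\ge0$ and $K\ge1$, let $\mathcal P_\psi\equiv\mathcal P_\psi(\boldsymbol\beta,\alpha,K)$ be the class of distributions $P$ with the following properties.

1. There are probability measures $\nu_j$ on $[0,1]$, with supports $\mathcal X_j$, such that $\nu_j((x-r,x+r))\ge r/K$ for all $x\in\mathcal X_j$ and $r\in(0,1]$. The measure $\mu$ has a density $w$ with respect to $\nu:=\bigotimes_j\nu_j$. On $\mathcal X:=\prod_j\mathcal X_j$ we have $1/K\le w\le K$ and $|w(x)-w(x')|\le K\sum_j|x_j-x_j'|^{\beta_j}$.
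2. Equation (1) holds on $\mathcal X$, where $|g_j^\star|\le K$ and $|g_j^\star(x)-g_j^\star(x')|\le K|x-x'|^{\beta_j}$ on $\mathcal X_j$.
3. For all $t>0$, we have $\mu(\{x:|\eta(x)-1/2|<t\})\le Kt^\alpha$.

Neither $w$ nor the $\nu_j$ are known, and the features may be discrete or continuous.

Our second definition concerns the patterns. A *covering pair* is a pair of sets $(S,T)$, possibly equal, with $S\cup T=[d]$. Its *overlap* is $S\cap T$.

**Definition 2.** A hereditary family $\mathcal N$ is *identifying* if at least one of the following holds.

- **(A)** There exists $B\subseteq[d]$ such that $B\cup\{j\}\in\mathcal N$ and $B^c\cup\{j\}\in\mathcal N$ for every $j\in[d]$.
- **(B)** For every $\ell\in[0,\infty)^d$, there is a covering pair $S,T\in\mathcal N$ with $\ell(S\cap T)\ge\ell([d])/2$.

In the examples below, $\mathcal N$ consists of all subsets of the patterns described. The claims are proved in Section S1.

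**Example 1.** The sets of size $k\le d$ are identifying if and only if $k\ge\lceil d/2\rceil+1$. When $d=6$ and $k=4$, condition (A) holds and (B) fails.

**Example 2.** Three incomplete patterns are never identifying. Four patterns whose sets of missing features are pairwise disjoint are always identifying.

**Example 3.** Index $d=24$ features by the edges of the complete multipartite graph $K_{2,2,2,2}$. For each vertex, take the pattern that omits the edges at that vertex. Then (B) holds and (A) fails.

**Definition 3.** For $j\in[d]$, the *effective sample size* of feature $j$ is
$$m_j:=\begin{cases}\min_{k\ne j}n_{\{j,k\}}&\text{(identity)},\\ \max\{n_S\wedge n_T:S\cup T=[d],\ j\in S\cap T\}&\text{(logit)},\\ n_{[d]}&\text{(probit, complementary log-log)}.\end{cases}$$
For the logit link, let $m_0$ be the largest $m$ for which $\mathcal N_m$ is identifying, with $m_0:=0$ if there is none. For the other links, let $m_0:=\min_{j\in[d]}m_j$.

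**Theorem 1.** *Fix one of the four links, $d\ge2$, $\boldsymbol\beta\in(0,1]^d$ and $\alpha\ge0$ with $\alpha\max_j\beta_j\le1$. Interpreting negative powers of zero as $\infty$, let*
$$R:=1\wedge\max\Bigl\{\max_{j\in[d]}m_j^{-\frac{\beta_j(1+\alpha)}{2\beta_j+1}},\ m_0^{-\frac{1+\alpha}2}\Bigr\}.$$
*There exists $K_0$ such that, for every $K\ge K_0$, there are constants $0<c<C$ for which*
$$cR\le\inf_{\hat C}\sup_{P\in\mathcal P_\psi}\mathbb E\,\mathcal E_P(\hat C)\le CR.$$
*None of $K_0$, $c$ and $C$ depends on $n$ or on $o_1,\dots,o_n$.*

The conditions $K\ge K_0$ and $\alpha\max_j\beta_j\le1$ are needed only for the lower bound. Conditions of both kinds also appear in Theorem 1 of Sell et al. (2024).

Suppose that the set of patterns is fixed and that each is seen increasingly often. For the logit link, Theorem 1 shows that uniform consistency is possible if and only if $\mathcal N_1$ is identifying. Indeed, $m_0\le m_j$ for every $j$: this is immediate under (A), and follows under (B) by concentrating $\ell$ on $j$. For the probit and complementary log-log links, discarding every incomplete record does not change the rate.

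The term involving $m_0$ is redundant except for the logit link. There, $m_j$ governs the local detail of $g_j^\star$, and each $j$ may use its own split $B$ in (2). Equations from different splits can, however, leave a smooth additive error undetermined. Removing that error needs an identifying family of patterns, but only at a parametric cost. The next result illustrates this.

**Corollary 2.** *In the setting of Theorem 1, take the logit link and $\beta_1=\dots=\beta_d=\beta$. Suppose that $n_S=n_{(|S|)}$ depends only on $|S|$. Then*
$$R=1\wedge\max\Bigl\{n_{(\lfloor d/2\rfloor+1)}^{-\frac{\beta(1+\alpha)}{2\beta+1}},\ n_{(\lceil d/2\rceil+1)}^{-\frac{1+\alpha}2}\Bigr\}.$$

For example, let $d=3$ and observe each pair of features $N$ times. Without complete cases, the minimax risk does not tend to zero. To attain the rate $N^{-\beta(1+\alpha)/(2\beta+1)}$ of a fully observed sample, it is necessary and sufficient to add of order $N^{2\beta/(2\beta+1)}$ complete cases.

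Our class neither contains nor is contained in that of Sell et al. (2024). We do not treat interactions, heavy tails or data missing not at random.

## 3 The Two-grid Additive Missing data classifier

We first describe the estimating equations. For $a\in\mathbb R^d$ and $y\in\{0,1\}$, we use
$$\Psi_B(a,y):=ye^{-a(B^c)}-(1-y)e^{a(B)}\quad\text{(logit)},\qquad \Psi(a,y):=y-\psi(a([d]))\quad\text{(other links)}.$$
For any of these functions, let $\bar\Psi(a,a^\star)$ denote its mean when $y$ is Bernoulli with parameter $\psi(a^\star([d]))$. Then
$$\bar\Psi(a,a^\star)=W(a,a^\star)\{a^\star([d])-a([d])\},\qquad \frac{\partial\bar\Psi}{\partial a_j}<0\quad(j\in[d]),\tag{3}$$
where $W$ is smooth and strictly positive. For the logit link, this follows from
$$\bar\Psi_B(a,a^\star)=\{1-\psi(a^\star([d]))\}\,e^{a(B)}\bigl(e^{a^\star([d])-a([d])}-1\bigr),$$
and for the other links it follows from $\psi'>0$.

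Each $\Psi$ is a sum of terms $\Psi^S(a_S,y)$. Here $S$ ranges over $\{B,B^c\}$ for the logit link, over the singletons for the identity link, and equals $[d]$ otherwise. An *equation* is a pair $\mathsf e=(\Psi,J)$ with $\emptyset\ne J\subseteq[d]$, and its sample size is $n(\mathsf e):=\min_Sn_{S\cup J}$.

For a tuple of functions $g=(g_1,\dots,g_d)$, write $g(x):=(g_j(x_j))_{j\in[d]}$. For measurable $D\subseteq\mathbb R^J$, let
$$M_{\mathsf e}(g;D):=\mathbb E\bigl\{\Psi(g(X),Y)\mathbb 1_{\{X_J\in D\}}\bigr\}.$$
Given a batch of data, we estimate the contribution of each $\Psi^S$ by its average over the available cases for $S\cup J$ in that batch. The sum $\hat M_{\mathsf e}(g;D)$ of these averages is unbiased.

By Definition 3, we may choose *local* equations $\mathsf e_j=(\Psi_j,\{j\})$ with $n(\mathsf e_j)\ge m_j$. When $m_0\ge1$, we may also choose a finite family $\mathcal C$ of *coarse* equations, each with $n(\mathsf e)\ge m_0$, of one of two types:

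- **Type A:** $\mathcal C=\{(\Psi,\{j\}):j\in[d]\}$, with a common $\Psi$.
- **Type B:** for each $\ell\in[0,\infty)^d$, some $(\Psi,J)\in\mathcal C$ has $\ell(J)\ge\ell(J^c)$.

For the logit link, this is because a covering pair $(S,T)$ and a non-empty $J\subseteq S\cap T$ give an equation $(\Psi_{T^c},J)$ with sample size at least $n_S\wedge n_T$. For the other links we use type A.

Put
$$\epsilon:=R^{1/(1+\alpha)},\qquad h_j:=\epsilon^{1/\beta_j},\qquad H_j:=\tau^{1/\beta_j},\qquad t_\star:=\lfloor\log_2(1/\epsilon)\rfloor-d,$$
where $\tau\in(0,1]$ is a tuning constant. If $\epsilon>2^{-d-2}$, we return a constant classifier. Otherwise we use the following procedure, breaking ties lexicographically.

**Algorithm 1 (the TAM classifier).**

1. *Split the data.* From each pattern occurring exactly $N$ times, assign $\lfloor N/4\rfloor$ records to batch $0$. Assign $\lfloor4^{t-t_\star-1}N\rfloor$ further records to each of the disjoint batches $(t,1)$ and $(t,2)$, for $t\in[t_\star]$.
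2. *Build the coarse grid.* For each $j$, let $\hat\mu_j$ be the empirical distribution of the values of feature $j$ in batch $0$, and let $x_j^0$ be the first of these values. Choose a maximal $H_j$-separated subset of the values as *centres*, and partition $[0,1]$ into their Voronoi *cells*. For a product of cells $D=\prod_{j\in J}D_j$, put $\hat\nu(D):=\prod_{j\in J}\hat\mu_j(D_j)$. Let $\mathcal V$ be the set of tuples $v$ for which each $v_j$ is constant on cells and bounded by $6dK$.
3. *Iterate.* Set $g^{(0)}:=0$. For $t=1,\dots,t_\star$, carry out the following steps.

   (a) Let $g^{[j,\theta]}$ be $g^{(t-1)}$ with its $j$th component replaced by the constant $\theta$. Using batch $(t,1)$, define for each $j$ and $x\in[0,1]$
   $$\tilde g_j(x)\in\operatorname*{argmin}_{|\theta|\le6dK}\bigl|\hat M_{\mathsf e_j}\bigl(g^{[j,\theta]};(x-h_j,x+h_j)\bigr)\bigr|.$$

   (b) Using batch $(t,2)$, set $\bar g:=\tilde g+\hat v$, where
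   $$\hat v\in\operatorname*{argmin}_{v\in\mathcal V}\ \max_{\mathsf e=(\Psi,J)\in\mathcal C}\ \max_D\frac{|\hat M_{\mathsf e}(\tilde g+v;D)|}{\hat\nu(D)}$$
   and $D$ ranges over the products of cells in the coordinates $J$.

   (c) Let $g_j^{(t)}$ be $\bar g_j-\bar g_j(x_j^0)+d^{-1}\sum_k\bar g_k(x_k^0)$, truncated to $[-3K,3K]$.
4. *Output* $\hat C_{\mathrm{TAM}}(x):=\mathbb 1\{\sum_jg_j^{(t_\star)}(x_j)\ge0\}$.

Step (a) need not reduce the error. It replaces it, up to noise, by an error that is nearly constant on each cell. Step (b) then removes this error by fitting a bounded number of parameters. This is why $m_0$ enters the rate only parametrically.

**Theorem 3.** *Fix one of the four links, $d\ge2$, $\boldsymbol\beta\in(0,1]^d$, $\alpha\ge0$ and $K\ge1$. There exist $\tau\in(0,1]$ and $C>0$, depending only on these quantities, such that*
$$\sup_{P\in\mathcal P_\psi}\mathbb E\,\mathcal E_P(\hat C_{\mathrm{TAM}})\le CR.$$

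The algorithm uses the parameters of the class. We have not optimised its constants or studied it numerically.

## 4 Proofs

### 4.1 Constructions for the lower bound in Theorem 1

The first lemma shows that, for the logit link, the only obstructions to matching the observed distributions come from covering pairs.

**Lemma 4.** *Let $Z=\prod_{j\in V}Z_j$ be finite, and let $\mathcal N$ be a family of subsets of $V$. Let $a_j:Z_j\to(0,\infty)$ be non-constant, and write $a^B:=\prod_{j\in B}a_j$ and $a:=a^V$. Suppose that $r:Z\to\mathbb R$ is such that the $(S\cap T)$-marginal of $a^{T^c}r$ vanishes whenever $S,T\in\mathcal N$ and $S\cup T=V$. Then there exists $q:Z\to\mathbb R$ such that the $S$-marginals of $q$ and of $a(q-r)$ vanish for every $S\in\mathcal N$.*

*Proof.* Since $1$ and $a_j$ are linearly independent, there are functions $\phi_j,\chi_j$ on $Z_j$ with $\sum\phi_j=\sum a_j\chi_j=1$ and $\sum a_j\phi_j=\sum\chi_j=0$. Define
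$$E_jq:=\phi_j\sum_{z_j}q,\qquad F_jq:=\chi_j\sum_{z_j}a_jq.$$
These operators are commuting idempotents, and $E_jF_j=0$. Write $E_B:=\prod_{j\in B}E_j$ and $F_B:=\prod_{j\in B}F_j$. The $S$-marginal of $q$ vanishes if and only if $E_{S^c}q=0$, and that of $aq$ vanishes if and only if $F_{S^c}q=0$.

We have $F_{T^c}E_{S^c}r=0$ for all $S,T\in\mathcal N$. This is automatic when $S^c\cap T^c\ne\emptyset$, and otherwise it is the hypothesis. Let $q:=\prod_{S\in\mathcal N}(I-E_{S^c})r$. Then $E_{S^c}q=0$ for each $S\in\mathcal N$. Every term in the expansion of $q-r$ contains a factor $E_{S^c}$ with $S\in\mathcal N$, so $F_{T^c}(q-r)=0$ for each $T\in\mathcal N$. ∎

For a hereditary family $\mathcal K$, let $U(\mathcal K)$ be the space of functions of the form $\sum_{J\in\mathcal K}\phi_J(z_J)$.

**Lemma 5.** *Let $Z$ be a finite product of integer intervals, and let $G\subseteq Z$. Suppose that, for every $J\in\mathcal K$ and every unit cube $Q=\prod_{j\in J}\{y_j,y_j+1\}$ in $\prod_{j\in J}Z_j$, there exists $z_{J^c}$ with $Q\times\{z_{J^c}\}\subseteq G$. Then the only element of $U(\mathcal K)$ vanishing on $G$ is zero.*

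*Proof.* Expand $\phi\in U(\mathcal K)$ in the basis of functions $\prod_{j\in J}\mathbb 1_{\{z_j>y_j\}}$, where $y_j\in Z_j$ and $y_j<\max Z_j$. Only sets $J\in\mathcal K$ occur. If $\phi\ne0$, take a non-zero coefficient, indexed by $(J,y_J)$, with $J$ maximal. For every $z_{J^c}$, this coefficient equals the alternating sum of $\phi$ over the corresponding cube $Q\times\{z_{J^c}\}$. Hence $\phi$ does not vanish on $G$. ∎

We next give the construction behind the nonparametric terms in $R$. Say that feature $j$ is *hidden from* $\mathcal N$ if there exist

- a finite set $Z=\prod_{k\ne j}Z_k$ and an additive function $b$ on $Z$, with $\min b=0$ and $\psi(\max b)<1$, and
- strictly positive probability mass functions $p_u$ on $Z$, Lipschitz in $u$ near zero,

with the following property. Let $Q_u$ be the law of $(z,Y)$ when $z\sim p_u$ and $\mathbb P(Y=1\mid z)=\psi(b(z)+u)$. Then, whenever $j\in S\in\mathcal N$, the law of $(z_{S\setminus\{j\}},Y)$ under $Q_u$ does not depend on $u$.

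**Lemma 6.** *For each of the four links, feature $j$ is hidden from $\mathcal N:=\mathcal N_{m_j+1}$.*

*Proof.* Write $V:=[d]\setminus\{j\}$.

*Identity link.* For some $k\ne j$, no member of $\mathcal N$ contains $\{j,k\}$. Let $Z_k=\{0,1\}$ and let the other factors be singletons. Put $b:=z_k/4$ and $p_u(z_k=1):=1/2-4u$. Then $Q_u(Y=1)=5/8$ for all small $u$, as required.

*Logit link.* By the definition of $m_j$, no two members of $\mathcal N':=\{\emptyset\}\cup\{S\setminus\{j\}:j\in S\in\mathcal N\}$ have union $V$. Take $Z=\{0,1\}^V$ and $b:=\sum_kz_k$. Lemma 4 applies to $\mathcal N'$ with $a=e^b$ and $r=1$, and gives a function $q$. Assign to $(z,0)$ and $(z,1)$ the respective weights
$$1+(e^{-u}-1)q\qquad\text{and}\qquad e^{b+u}\{1+(e^{-u}-1)q\}=e^b+(1-e^u)e^b(q-1).$$
These are positive for small $u$, and their log-ratio is $b+u$. Their marginals on members of $\mathcal N'$, including their total masses, do not depend on $u$. Normalising gives $Q_u$.

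*Probit and complementary log-log links.* Here $[d]\notin\mathcal N$. Let $Z=\{0,\dots,2d-1\}^V$, let $\mathcal K$ consist of the proper subsets of $V$, and let $\phi_1,\dots,\phi_N$ be a basis of $U:=U(\mathcal K)$. For $F\in\mathbb R^Z$, let $\Gamma(F)$ be the Gram determinant of $\phi_1,\dots,\phi_N,F\phi_1,\dots,F\phi_N$. This is a polynomial in the values of $F$, and it is unchanged when a constant is added to $F$.

We claim that $\Gamma$ is not the zero polynomial. Let $G$ be the set of $z$ for which $\sum_kz_k$ lies in $\{0,\dots,d-1\}$ modulo $2d$. Both $G$ and $G^c$ satisfy the hypothesis of Lemma 5, because a coordinate outside $J$ can move the sum to any residue. If $\phi+\mathbb 1_G\phi'=0$ with $\phi,\phi'\in U$, then $\phi$ vanishes on $G^c$, so $\phi=0$. Then $\phi'$ vanishes on $G$, so $\phi'=0$. Thus $\Gamma(\mathbb 1_G)\ne0$. By shift invariance, $\Gamma$ remains a non-zero polynomial when $F(0)$ is fixed at $1/2$.

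Let $\iota(z)$ be the integer whose base-$2d$ digits are $z$. This function is additive and injective, with $\iota(0)=0$. By Lemma S1, the functions $t\mapsto\psi(kt)$, $k\in\mathbb N$, are algebraically independent. Hence $\Gamma(\psi(t\iota))\ne0$ for some $t>0$.

Put $b:=t\iota$ and $F_u:=\psi(b+u)$, and let $p_0$ be uniform. The linear system
$$\langle p,\phi_i\rangle=\langle p_0,\phi_i\rangle,\qquad\langle p,F_u\phi_i\rangle=\langle p_0,F_0\phi_i\rangle\qquad(i\in[N])$$
has full row rank near $u=0$. Its solution $p_u$ closest to $p_0$ is therefore smooth in $u$, and it is positive for small $u$. It has total mass one because $1\in U$. The system states that the law of $(z_J,Y)$ does not depend on $u$ for any $J\subsetneq V$. ∎

The final construction gives the parametric term. It is the step showing that (A) and (B) are the only routes to identification.

**Lemma 7.** *Let $\mathcal N$ be hereditary and not identifying. Then there exist a finite set $Z=\prod_{j\in[d]}Z_j$, additive functions $b:Z\to\{0\}\cup[1,\infty)$ and $\delta:Z\to\mathbb Z$, and functions $p>0$ and $q$ on $Z$, such that*

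1. *$b(z^*)=0$ and $\delta(z^*)\ge1$ for some $z^*\in Z$;*
2. *the $S$-marginals of $q$ and of $e^b(q-\delta p)$ vanish for all $S\in\mathcal N$.*

*Proof.* Since (B) fails, some $\ell$ satisfies $\ell(J)<\ell(J^c)$ for every overlap $J$ of a covering pair in $\mathcal N$. After perturbing and rescaling, we may assume that each $\ell_j$ is an integer exceeding $d$, and that
$$\ell(J^c)-\ell(J)>d\quad\text{for every such overlap }J.\tag{4}$$
Let $t$ range over $\prod_j\{-\ell_j,\dots,\ell_j\}$, and put $\delta(t):=\sum_jt_j$.

*Step 1: one split at a time.* Fix $B\subseteq[d]$, and consider the hereditary family
$$\mathcal K_B:=\{J:B\cup J\in\mathcal N,\ B^c\cup J\in\mathcal N\}.$$
We claim that there is a strictly positive function $p_B(t)$ such that the $J$-marginal of $\delta p_B$ vanishes for all $J\in\mathcal K_B$. This is trivial if $\mathcal K_B$ is empty, so suppose otherwise.

Every $J\in\mathcal K_B$ is the overlap of $(B\cup J,B^c\cup J)$, and so satisfies (4). Since (A) fails, some $k\in[d]$ belongs to no member of $\mathcal K_B$. Suppose that $\phi\in U(\mathcal K_B)$ and $\delta\phi\ge0$. The function $\phi$ does not depend on $t_k$. On
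$$G:=\Bigl\{t:\Bigl|\sum_{j\ne k}t_j\Bigr|<\ell_k\Bigr\},$$
varying $t_k$ gives $\delta$ both signs. Hence $\phi$ vanishes on $G$.

We check that Lemma 5 applies to $G$. Take a unit cube in the coordinates $J\in\mathcal K_B$, and let $J':=J^c\setminus\{k\}$. We can choose $t_{J'}$ so that, at the lowest corner of the cube,
$$\Bigl|\sum_{j\ne k}t_j\Bigr|\le\{\ell(J)-\ell(J')\}_+<\ell_k-d,$$
by (4). The whole cube then lies in $G$. Therefore $\phi=0$.

Stiemke's (1915) theorem states that a subspace of $\mathbb R^N$ containing no non-zero non-negative vector is orthogonal to a strictly positive vector. Applied to $\{\delta\phi:\phi\in U(\mathcal K_B)\}$, it gives $p_B$.

*Step 2: all splits at once.* Let $z_j=(s_j,t_j)$ with $s_j\in\{0,1\}$, and identify $s$ with a subset of $[d]$. Put $a_j:=e^{\Lambda s_j}$ and $b:=\Lambda|s|$. Then
$$a^B(s)=e^{\Lambda|B|/2}\,N_{Bs}\,e^{\Lambda|s|/2},\qquad\text{where }N_{Bs}:=e^{-\Lambda|B\triangle s|/2}.$$
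The matrix $N$ tends to the identity as $\Lambda\to\infty$. We may therefore fix $\Lambda\ge1$ so large that
$$p(s,t):=e^{-\Lambda|s|/2}\sum_B(N^{-1})_{sB}\,p_B(t)$$
is strictly positive. By construction,
$$\sum_sa^B(s)p(s,t)=e^{\Lambda|B|/2}p_B(t)\quad\text{for every }B\subseteq[d].\tag{5}$$

*Step 3: conclusion.* Let $S,T\in\mathcal N$ be a covering pair with overlap $J$, and let $\varphi(s_J,t_J)$ be the $J$-marginal of $a^{T^c}\delta p$. For $B'\subseteq J$, the set $B:=T^c\cup B'$ satisfies $B\cup J=S$ and $B^c\cup J=T$. Thus $J\in\mathcal K_B$, and (5) gives
$$\sum_{s_J}a^{B'}\varphi=e^{\Lambda|B|/2}\sum_{t_{J^c}}\delta p_B=0.$$
The functions $a^{B'}$, $B'\subseteq J$, span all functions of $s_J$, so $\varphi=0$. Lemma 4 with $r=\delta p$ now gives $q$. For the first assertion, take $s=\emptyset$ and $t=\ell$. ∎

### 4.2 Proof of the lower bound in Theorem 1

We use Assouad's lemma in the following form. Let $P^\sigma$, $\sigma\in\{-1,1\}^M$, be distributions, and let $x^{(1)},\dots,x^{(M)}$ be distinct points with
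$$\sigma_l\{2\eta^\sigma(x^{(l)})-1\}\,\mu^\sigma(\{x^{(l)}\})\ge a>0\qquad\text{for all }\sigma\text{ and }l.$$
Suppose that the Kullback–Leibler divergence between the laws of the data is at most $1/2$ whenever $\sigma$ and $\sigma'$ differ in one entry. By Pinsker's inequality, any classifier then errs at each $x^{(l)}$ with probability at least $1/4$ on average over $\sigma$. Its maximal expected excess risk is therefore at least $Ma/4$.

Two further remarks apply to both parts of the proof. First, at most $2^dm$ records have a pattern outside $\mathcal N_{m+1}$. Second, there are only finitely many families $\mathcal N$, so we may fix the objects in Lemmas 6 and 7 once for each family and feature. The constants $c,C$ below, and the small constant $\kappa>0$, can therefore be chosen independently of the patterns.

**The nonparametric terms.** Fix $j$, write $\beta:=\beta_j$, and take $Z$, $b$ and $Q_u$ from Lemma 6. Embed each factor of $Z$ in $[0,1]$. In this part, let
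$$\epsilon:=(m_j\vee1)^{-\beta/(2\beta+1)},\qquad k:=\lceil\epsilon^{-1/\beta}\rceil,\qquad M:=\lceil k\epsilon^\alpha\rceil.$$
Since $\alpha\beta\le1$, we have $k\epsilon^\alpha\ge1$, so $M\le k$ and $\epsilon^\alpha\le M/k\le2\epsilon^\alpha$.

Let $X_j$ be uniform on $\{i/(2k):i\in[2k]\}$. For $l\in[M]$, let $s^\sigma$ equal $\sigma_l$ at $(2l-1)/(2k)$ and $-\sigma_l$ at $l/k$. Let it equal $1$ at the remaining grid points. Put
$$u^\sigma(x):=\kappa\,s^\sigma(x)\{\epsilon+(x-M/k)_+^\beta\}.$$
Under $P^\sigma$, given $X_j=x$, the other features and the label have law $Q_{u^\sigma(x)}$.

Distinct grid points satisfy $\epsilon\le4|x-x'|^\beta$, so $u^\sigma$ is $\beta$-Hölder with constant $9\kappa$. Thus the first two parts of Definition 1 hold for large $K$, with $\nu$ uniform and $w(x,z)=|Z|p_{u^\sigma(x)}(z)$.

For small $\kappa$, we have $|b+u^\sigma|\ge|u^\sigma|$ everywhere. Hence, for $t\le1$,
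$$\mu^\sigma(|b+u^\sigma|<t)\le\{M/k+(t/\kappa)^{1/\beta}\}\mathbb 1_{\{t>\kappa\epsilon\}}\le(2\kappa^{-\alpha}+\kappa^{-1/\beta})t^\alpha.$$
Since $|\psi(s)-1/2|\ge c|s|$ on bounded sets, $P^\sigma\in\mathcal P_\psi$ for all sufficiently large $K$.

Changing $\sigma_l$ exchanges two values of $u^\sigma$, so it does not affect a record in which feature $j$ is missing. By Lemma 6, it also does not affect a record whose pattern contains $j$ and belongs to $\mathcal N_{m_j+1}$. Each remaining record contributes at most $C\kappa^2\epsilon^2/k$ to the divergence. The total is at most
$$C2^dm_j\kappa^2\epsilon^{2+1/\beta}\le C2^d\kappa^2\le1/2$$
for small $\kappa$.

Let $x^{(l)}$ have $j$th coordinate $(2l-1)/(2k)$, and let its other coordinates be a zero of $b$. Assouad's lemma applies with $a=c\kappa\epsilon/k$, and gives a lower bound of order $\epsilon^{1+\alpha}$.

**The parametric term.** Only the logit link needs to be considered. The family $\mathcal N:=\mathcal N_{m_0+1}\cup\{\emptyset\}$ is not identifying, so we may apply Lemma 7. In this part, let
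$$\epsilon:=(m_0\vee1)^{-1/2},\qquad u:=\kappa\epsilon,\qquad k:=\lceil\epsilon^{-\alpha}\rceil.$$
Put $p':=p\,u\delta/(e^{u\delta}-1)$, with $p':=p$ where $\delta=0$, so that $p'e^{u\delta}=p'+u\delta p$.

Introduce a variable $\xi\in\{0,1/k,\dots,(k-1)/k\}$, and let $\gamma:=b+\xi^{\beta_1}$. For small $\kappa$, define distributions of $(z,\xi,y)$ by
$$P\propto(p'+uq)\,e^{y(\gamma-u/2)},\qquad P'\propto p'\,e^{y(\gamma-u/2+u\delta)}.$$
The difference between these weights is $uq$ when $y=0$, and it is $ue^{\xi^{\beta_1}-u/2}e^b(q-\delta p)$ when $y=1$. By Lemma 7, the normalising constants are equal, and $(z_S,\xi,y)$ has the same law under $P$ and $P'$ for every $S\in\mathcal N$.

Number $Z_1$ as $\{0,\dots,|Z_1|-1\}$, and encode $(z_1,\xi)$ as the single feature $x_1:=(2z_1+\xi)/(2|Z_1|)$. Embed the other $Z_j$ in $[0,1]$. With $\nu$ uniform, the first two parts of Definition 1 hold for large $K$.

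If $\gamma>0$, then $\gamma\ge k^{-\beta_1}\ge\epsilon/2$. If $\gamma=0$, then both log-odds are odd multiples of $u/2$. So, for small $\kappa$, both log-odds have absolute value at least $(u\vee\xi^{\beta_1})/2$ everywhere. For $t\le1$, the mass on which either is less than $t$ in absolute value is at most
$$C\{1/k+(2t)^{1/\beta_1}\}\mathbb 1_{\{t>u/2\}},$$
which is bounded by a constant multiple of $t^\alpha$. Thus $P,P'\in\mathcal P_\psi$ for large $K$.

The likelihood ratio of $P$ to $P'$ is $1+O(u)$, so the divergence between the laws of the data is at most $C2^dm_0u^2\le1/2$ for small $\kappa$. The point $(z^*,\xi=0)$ has mass at least $c/k$ under both distributions. Its log-odds are $-u/2$ under $P$ and at least $u/2$ under $P'$. Assouad's lemma with $M=1$ gives a lower bound of order $u/k$, and hence of order $\epsilon^{1+\alpha}$.

Combining the two parts proves the lower bound. ∎

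### 4.3 Proof of Theorem 3 and of the upper bound in Theorem 1

We first show that the coarse equations are stable, with a constant that does not depend on the grid. The argument for type B uses the contraction coefficient of Dobrushin (1956).

**Lemma 8.** *Partition each coordinate into finitely many cells of positive $\nu_j$-measure, and let $f=\sum_jf_j$, where each $f_j$ is constant on cells. Let $\mathcal C$ be of type A or B. For $\mathsf e\in\mathcal C$, let $w_{\mathsf e}$ be a function with $1/L\le w_{\mathsf e}\le L$, and suppose that these functions coincide if $\mathcal C$ is of type A. If*
$$\Bigl|\int_{\{x_J\in D\}}fw_{\mathsf e}\,d\nu\Bigr|\le r\,\nu(\{x_J\in D\})$$
*for all $\mathsf e=(\Psi,J)\in\mathcal C$ and all products of cells $D$, then $\|f\|_\infty\le Cr$, where $C$ depends only on $d$ and $L$.*

*Proof.* *Type A.* Write $\bar w$ for the common weight. Shift constants among the $f_j$ so that they have equal $\nu$-means. Then $\|f_j\|_{L^1(\nu)}\le\|f_j\|_{L^2(\nu)}\le\|f\|_{L^2(\nu)}$, and
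$$L^{-1}\|f\|_{L^2(\nu)}^2\le\sum_j\int f_jf\bar w\,d\nu\le r\sum_j\|f_j\|_{L^1(\nu)}\le dr\|f\|_{L^2(\nu)}.$$
Thus $\|f_j\|_{L^1(\nu)}\le dLr$. The hypothesis on a single cell in coordinate $j$ now gives
$$\|f_j\|_\infty\le Lr+L^2\sum_{k\ne j}\|f_k\|_{L^1(\nu)}\le(L+d^2L^3)r.$$

*Type B.* Put $\ell_j:=\max f_j-\min f_j$, and choose $\mathsf e=(\Psi,J)$ with $\ell(J)\ge\ell(J^c)$. Let $D^+$ and $D^-$ be products of cells on which $\sum_{j\in J}f_j$ is largest and smallest. Let $\pi^\pm$ be the probability measures proportional to $w_{\mathsf e}\mathbb 1_{\{x_J\in D^\pm\}}\,d\nu$, so that $|\int f\,d\pi^\pm|\le Lr$.

The laws of $x_{J^c}$ under $\pi^+$ and $\pi^-$ both dominate $L^{-2}\bigotimes_{j\notin J}\nu_j$. Their total variation distance is therefore at most $1-L^{-2}$. Subtracting the two means of $f$ gives
$$\ell(J)\le2Lr+(1-L^{-2})\ell(J^c)\le2Lr+(1-L^{-2})\ell(J).$$
Hence $\ell([d])\le2\ell(J)\le4L^3r$, and $\|f\|_\infty\le Lr+\ell([d])\le5L^3r$. ∎

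*Proof of Theorem 3.* We may assume that $\epsilon\le2^{-d-2}$, since otherwise $R$ is bounded below. Then $m_jh_j\ge\epsilon^{-2}$ and $m_0\ge\epsilon^{-2}$. Below, $c$ and $C$ denote constants that do not depend on $\tau$, whereas $c_\tau$ and $C_\tau$ may depend on it.

*Step 1: the batches and the grid.* If $n_S\ge\epsilon^{-2}$, then batches $(t,1)$ and $(t,2)$ each contain at least
$$4^{t-t_\star-1}n_S-2^d\ge4^t\epsilon^2n_S\tag{6}$$
available cases for $S$. Batch $0$ contains at least $\epsilon^{-2}/8$ values of each feature.

Let $\mu_j$ be the law of $X_j$. Let $\mathcal G$ be the event that $|\hat\mu_j(I)-\mu_j(I)|\le H_j/(4K^2)$ for all intervals $I$ and all $j$. The Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\mathbb P(\mathcal G^c)\le2d\,e^{-c_\tau\epsilon^{-2}}\le C_\tau\epsilon^{1+\alpha}.$$

Each cell contains all points of $[0,1]$ at distance less than $H_j/2$ from its centre, so it has $\mu_j$-measure at least $H_j/(2K^2)$. On $\mathcal G$, it follows that $c\le\hat\nu(D)/\nu(\{x_J\in D\})\le C$ for every product of cells $D$. Also, on $\mathcal G$, every point of $\mathcal X_j$ is within $H_j$ of an observed value, and hence within $2H_j$ of the centre of its cell.

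From now on, condition on batch $0$ and suppose that $\mathcal G$ occurs. Shift constants among the $g_j^\star$ so that the values $g_j^\star(x_j^0)$ are all equal. Then $|g_j^\star|\le3K$. Let $\|\cdot\|_\lambda$ denote the conditional $L^\lambda$ norm of a random variable, with $\lambda:=2+\alpha$, and put
$$A_t:=\max_j\sup_{x\in\mathcal X_j}\|g_j^\star(x)-g_j^{(t)}(x)\|_\lambda.$$

*Step 2: the noise.* Fix a round $t$. For $x\in\mathcal X_j$ and $I:=(x-h_j,x+h_j)$, define
$$\zeta_j(x):=\sup_{|\theta|\le6dK}\frac{|(\hat M_{\mathsf e_j}-M_{\mathsf e_j})(g^{[j,\theta]};I)|}{\nu_j(I)},\qquad \zeta_0:=\max_{\mathsf e\in\mathcal C,\,D}\ \sup_{v\in\mathcal V}\frac{|(\hat M_{\mathsf e}-M_{\mathsf e})(\tilde g+v;D)|}{\nu(\{x_J\in D\})}.$$

We apply Lemma S2 to each term $\Psi^S$, conditionally on the earlier batches. For $\zeta_j(x)$, the parameter is scalar, $\mu_j(I)\ge ch_j$, and (6) provides at least $4^t/h_j$ observations. For $\zeta_0$, the parameter has dimension at most $C_\tau$, there are at most $C_\tau$ sets $D$, each has probability at least $c_\tau$, and (6) provides at least $4^t$ observations. Therefore
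$$\sup_{x\in\mathcal X_j}\|\zeta_j(x)\|_\lambda\le C2^{-t},\qquad\|\zeta_0\|_\lambda\le C_\tau2^{-t}.\tag{7}$$

*Step 3: the local update.* Let $\delta_k:=g_k^\star-g_k^{(t-1)}$ and $\Delta:=\sum_k\int|\delta_k|\,d\nu_k$. Then $|\delta_k|\le6K$, and $\|\Delta\|_\lambda\le dA_{t-1}$ by Minkowski's inequality.

Fix $j$, and write $z$ for the remaining coordinates and $\nu_{-j}$ for their product measure. For $x\in\mathcal X_j$ and $|s|\le9dK$, let $a$ be the vector with $a_j=g_j^\star(x)-s$ and $a_k=g_k^{(t-1)}(z_k)$ for $k\ne j$. By (3),
$$G(s,x):=\int\bar\Psi_j\bigl(a,g^\star(x,z)\bigr)w(x,z)\,d\nu_{-j}(z)=\int\Bigl\{s+\sum_{k\ne j}\delta_k(z_k)\Bigr\}W\bigl(a,g^\star(x,z)\bigr)w(x,z)\,d\nu_{-j}(z).$$
The first expression and (3) give $c\le\partial G/\partial s\le C$. The second expression and the Hölder conditions give
$$|G(s,x)-G(s,x')|\le C|x-x'|^{\beta_j}(|s|+\Delta).$$

It follows that $G(\cdot,x)$ has a unique root $s_j(x)$, and that $|s_j(x)|\le6(d-1)K$. Moreover, $-s_j(x)$ is an average of $\sum_{k\ne j}\delta_k$ with weights bounded above and below. Consequently
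$$|s_j(x)|\le C\Delta,\qquad|s_j(x)-s_j(x')|\le C|x-x'|^{\beta_j}\Delta.\tag{8}$$

Since $h_j^{\beta_j}=\epsilon$, we have uniformly in $|\theta|\le6dK$ that
$$\frac{M_{\mathsf e_j}(g^{[j,\theta]};I)}{\nu_j(I)}=\frac1{\nu_j(I)}\int_IG\bigl(g_j^\star(x')-\theta,x'\bigr)\,d\nu_j(x')=G\bigl(g_j^\star(x)-\theta,x\bigr)+O(\epsilon).$$
The value $\theta=g_j^\star(x)-s_j(x)$ is feasible in step (a). Comparing it with the minimiser, and using $\partial G/\partial s\ge c$, we obtain
$$|g_j^\star(x)-\tilde g_j(x)-s_j(x)|\le C\{\zeta_j(x)+\epsilon\}.$$

On each cell, let $v_j^\circ$ take the value of $s_j$ at the centre. Then $v^\circ\in\mathcal V$. By (8), the remainder $\rho_j:=g_j^\star-\tilde g_j-v_j^\circ$ satisfies
$$|\rho_j(x)|\le C\{\tau\Delta+\zeta_j(x)+\epsilon\}\qquad(x\in\mathcal X_j).\tag{9}$$

*Step 4: the coarse update.* Put $\rho:=\sum_j\rho_j$ and $f_v:=\sum_j(v_j^\circ-v_j)$. By (3),
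$$M_{\mathsf e}(\tilde g+v;D)=\int_{\{x_J\in D\}}(f_v+\rho)\,w_{\mathsf e,v}\,d\nu,$$
where $c\le w_{\mathsf e,v}\le C$ and $w_{\mathsf e,v}$ depends on $\mathsf e$ only through $\Psi$. Let
$$r:=\sum_j\max_{D_j}\frac1{\nu_j(D_j)}\int_{D_j}|\rho_j|\,d\nu_j,$$
where $D_j$ ranges over the cells in coordinate $j$. The contribution of $\rho$ to the preceding integral is at most $Cr\,\nu(\{x_J\in D\})$ in absolute value.

Since $f_{v^\circ}=0$, the criterion in step (b) is at most $C(r+\zeta_0)$ at $v^\circ$, and therefore also at $\hat v$. Hence $f_{\hat v}$ satisfies the hypothesis of Lemma 8 with $C(r+\zeta_0)$ in place of $r$, and
$$\|f_{\hat v}\|_\infty\le C(r+\zeta_0).$$

To bound $r$, use (9), and replace the maximum over cells of the averages of $\zeta_j$ by their sum. As $\epsilon\le2^{-t}$, (7) gives $\|r\|_\lambda\le C\tau A_{t-1}+C_\tau2^{-t}$. The total error $\bar\delta:=\sum_j(g_j^\star-\bar g_j)=f_{\hat v}+\rho$ therefore satisfies
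$$\sup_{x\in\mathcal X}\|\bar\delta(x)\|_\lambda\le C\tau A_{t-1}+C_\tau2^{-t}.$$

Before truncation in step (c), the error in component $j$ at $x_j$ is $\bar\delta(x_j,x^0_{-j})-(1-1/d)\bar\delta(x^0)$. Truncation cannot increase it. Thus
$$A_t\le C\tau A_{t-1}+C_\tau2^{-t}.$$
Fix $\tau$ so that $C\tau\le1/4$. Since $A_0\le3K$, induction gives $A_t\le(3K+2C_\tau)2^{-t}$. As $2^{-t_\star}\le2^{d+1}\epsilon$, we conclude that $A_{t_\star}\le C'\epsilon$ for a constant $C'$.

*Step 5: the excess risk.* We finish with the peeling argument of Audibert and Tsybakov (2007). Since $\psi$ is Lipschitz, Markov's inequality shows that $\hat C_{\mathrm{TAM}}$ disagrees with the Bayes classifier at $x\in\mathcal X$ with conditional probability at most $\{C''\epsilon/|\eta(x)-1/2|\}^\lambda$.

By the margin condition, the set $\{|\eta-1/2|<\epsilon\}$ contributes at most $2K\epsilon^{1+\alpha}$ to the risk. For $i\ge0$, the set $\{2^i\epsilon\le|\eta-1/2|<2^{i+1}\epsilon\}$ contributes at most a constant multiple of $2^{i(1+\alpha-\lambda)}\epsilon^{1+\alpha}=2^{-i}\epsilon^{1+\alpha}$. Summing these bounds and adding $\mathbb P(\mathcal G^c)$ proves Theorem 3, and hence the upper bound in Theorem 1. ∎

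## S1 Proofs of the claims in Section 2

*Example 1.* Condition (A) holds when $k\ge\lceil d/2\rceil+1$, by taking $|B|=\lceil d/2\rceil$. Now let $k\le\lceil d/2\rceil$, so that $k<d$. One of $B$ and $B^c$ has at least $k$ elements, so (A) fails. Every overlap has at most $2k-d<d/2$ elements, so (B) fails with $\ell=(1,\dots,1)$. When $d=6$ and $k=4$, overlaps have at most two elements, so (B) fails with the same $\ell$.

*Example 2.* Suppose that no pattern is complete and that (A) holds. The patterns containing $B$ have union $[d]$, so there are at least two of them. The same is true for $B^c$, and no pattern contains both sets. Thus (A) requires at least four patterns.

Given $N\le3$ incomplete patterns, choose one missing feature from each, and let $\ell_j$ count how often $j$ was chosen. The members of a covering pair lie in two different patterns, so the overlap has weight at most $N-2<N/2$. Hence (B) also fails.

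If four patterns have pairwise disjoint missing sets $M_1,\dots,M_4$, take $B=M_1\cup M_2$. Then $B\cup\{j\}$ avoids $M_3$ or $M_4$, and $B^c\cup\{j\}$ avoids $M_1$ or $M_2$. So (A) holds.

*Example 3.* Two of the patterns form a covering pair exactly when their vertices form one of the four parts of the graph. Each edge lies in two of the four resulting overlaps, so (B) follows by averaging. Under (A), the argument for Example 2 would give a pattern with two different covering partners, which is impossible.

*Corollary 2.* Example 1 gives $m_0=n_{(\lceil d/2\rceil+1)}$. A covering pair with $j\in S\cap T$ has $|S|+|T|\ge d+1$, so its larger member has at least $\lfloor d/2\rfloor+1$ elements. Splitting $[d]\setminus\{j\}$ as evenly as possible attains this bound. Hence $m_j=n_{(\lfloor d/2\rfloor+1)}$. ∎

## S2 Auxiliary results

**Lemma S1.** *For the probit and complementary log-log links, the functions $t\mapsto\psi(kt)$, $k\in\mathbb N$, are algebraically independent over $\mathbb R$ on $(0,\infty)$.*

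*Proof.* For the complementary log-log link, a monomial in the functions $1-\psi(kt)$ has the form $2^{-\sum_kc_ke^{kt}}$. The ratio of two distinct monomials tends to $0$ or $\infty$ as $t\to\infty$. The monomials are therefore linearly independent.

For the probit link, we use the following theorem of Ostrowski (1946); see also Kolchin (1968). Let $\mathbb F\supseteq\mathbb C$ be a field of meromorphic functions that is closed under differentiation, and let $y_1,\dots,y_N$ be entire functions with $y_k'\in\mathbb F$. If the $y_k$ are algebraically dependent over $\mathbb F$, then a non-trivial $\mathbb C$-linear combination of them belongs to $\mathbb F$.

Take $y_k(t)=\Phi(kt)$ and $\mathbb F=\mathbb C(t,E)$, where $E:=e^{-t^2/2}$ is transcendental over $\mathbb C(t)$. Then $y_k'=k(2\pi)^{-1/2}E^{k^2}\in\mathbb F$, and any polynomial relation on $(0,\infty)$ extends to $\mathbb C$. Suppose that $\sum_kc_ky_k\in\mathbb F$, and expand it as a formal Laurent series $\sum_mR_m(t)E^m$ with rational coefficients $R_m$. Differentiating gives
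$$R_{k^2}'-k^2tR_{k^2}=c_kk(2\pi)^{-1/2}.$$
A pole of $R_{k^2}$ would produce a pole on the left, and a non-zero polynomial $R_{k^2}$ would produce a polynomial of positive degree. Thus $R_{k^2}=0$ and $c_k=0$ for every $k$. ∎

**Lemma S2.** *Let $U_1,\dots,U_N$ be independent and identically distributed, and let $\pi:=\mathbb P(U_1\in D)$. Let $\Theta\subseteq\mathbb R^k$ be a cube. Suppose that $f(\theta,u)$ is continuously differentiable in $\theta$, and that $f$ and its gradient are bounded by $L$. Let $Z(\theta)$ be the centred average of $f(\theta,U_i)\mathbb 1_{\{U_i\in D\}}$. Then, for $\lambda\ge2$,*
$$\Bigl\|\sup_{\theta\in\Theta}|Z(\theta)|\Bigr\|_\lambda\le C\Bigl(\sqrt{\frac\pi N}+\frac1N\Bigr),$$
*where $C$ depends only on $\Theta$, $L$ and $\lambda$.*

*Proof.* By increasing $\lambda$, we may assume that $\lambda>k$. Rosenthal's inequality bounds the $\lambda$th absolute moment of $Z(\theta)$, and of each of its partial derivatives, by $CN^{-\lambda}\{(N\pi)^{\lambda/2}+N\pi\}$. Morrey's inequality gives
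$$\sup_\Theta|Z|^\lambda\le C\int_\Theta\bigl(|Z|^\lambda+\|\nabla Z\|^\lambda\bigr)\,d\theta.$$
Take expectations and use $(N\pi)^{1/\lambda}\le1+\sqrt{N\pi}$. ∎
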